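# The Cost of the Second Dimension: Coupling Margins of a Delayed Shoreline–Bathymetry System

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest unknown coupling that a causal controller can tolerate is studied for a one-dimensional shoreline, actuated with delay $D$ and coupled to an unactuated two-dimensional bathymetry. The coupling coefficients are arbitrary bounded functions of space and time. The reaction coefficients are known and time-independent, and the bathymetric one is uniformly negative, with a cross-shore variation of fixed shape and amplitude $\beta\in[0,1]$. For $D\le1$ and an actuator profile bounded away from zero, the margin is shown to lie between $c/(\beta\sqrt D+D\log(2/D))$ and $C/(\beta\sqrt D+D)$. Any cross-shore variation therefore lowers its growth exponent, as $D\to0$, from $1$ to $1/2$. For $D\ge1$ and a shoreline with growth rate $\nu>0$, the margin has order $e^{-\nu D}$ for every $\beta$ and every nonzero actuator. The upper bounds hold for all causal controllers. The lower bounds are attained by linear predictor feedback that measures only the shoreline.

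## 1. Introduction

Cissé and Boutayeb [1] model a coast by a shoreline $u(x,t)$ and a bathymetry $v(x,y,t)$, each driven by the alongshore slope of the other. Their predictor feedback uses neither $v$ nor the coupling coefficients, and it stabilizes the system under a small-gain condition. For short delays $D$, that condition requires $\Lambda\sqrt D$ to be bounded, where $\Lambda$ is the product of the two coupling bounds. The same estimates would apply to a one-dimensional bathymetry. They leave open whether the second dimension makes the system any harder to stabilize.

Predictor feedback is classical [2] and has been developed for reaction–diffusion equations [3,4]. Its robustness is usually certified by Lyapunov or small-gain estimates, as in [5]. Another (1D, 2D) pair, with a hyperbolic actuated component, was recently stabilized by time-scale separation [6]. These results give sufficient conditions for particular controllers, so they cannot show that one plant is harder to stabilize than another.

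Such a comparison requires limits valid for every controller. For unstructured dynamic uncertainty, converses to the small-gain theorem cover nonlinear or time-varying compensators [7,8]. Further limits are obtained by choosing the uncertainty step by step against the controller [9,10], an approach pursued recently in [11,12] and also used below. These works do not treat pointwise coefficients of a PDE, for which a small-gain bound can fail to give even the right exponent.

The question is answered here through the margin $\Lambda^*$, the supremum of the coupling bounds that some causal controller tolerates. The reaction coefficients are assumed known and time-independent. The bathymetric one is $a(x)+\beta q(x,y)\le-\mu<0$, where $q\neq0$ has zero cross-shore mean. The contributions are as follows.

- **Short-delay law.** For $D\le1$ and an actuator profile bounded away from zero,
$$\frac{c}{\beta\sqrt D+D\log(2/D)}\le\Lambda^*\le\frac{C}{\beta\sqrt D+D},$$
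uniformly in $\beta\in[0,1]$. The small-gain order $D^{-1/2}$ is thus optimal exactly when the bathymetric reaction depends on $y$.

- **Nonlocal maximum principle.** Under predictor feedback, the bathymetry is forced by its own recent slope, averaged over a distance $\sqrt D$. The forcing of the cross-shore mean by its own slope is shown to obey a maximum principle, as a drift would. This gives stability far beyond the small-gain range when $\beta$ is small.

- **Limits for every causal controller.** When $\beta>0$, a bathymetric profile can be sustained by a source that avoids all transects of zero alongshore slope. A coupling is constructed that keeps the state near this profile, whatever the controller does.

- **Long-delay law.** If the shoreline has growth rate $\nu>0$, then $\Lambda^*$ has order $e^{-\nu D}$ for $D\ge1$, for every $\beta$ and every nonzero actuator.

The short-delay bounds match up to constants when $\beta\ge\sqrt D\log(2/D)$. Otherwise they differ by at most a logarithmic factor, which is not resolved here.

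Section 2 presents the model and its structural properties. Section 3 proves the bounds and collects them in Theorem 11. Section 4 applies them to the coefficients of [1], and Section 5 concludes.

## 2. Mathematical Model and Structural Properties

This section defines the margin and prepares the tools used to bound it.

### 2.1 Mathematical Model

Let $I=(0,\ell)$ and $\Omega=I\times(0,d)$. The system of [1] is
$$\dot u=Au+gU(t-D)+\mathfrak d,\qquad \dot v=-Hv+f, \tag{1}$$
$$\mathfrak d=-\int_0^d\lambda_1(x,y,t)\,v_x\,dy,\qquad f=-\lambda_2(x,t)\,u_x. \tag{2}$$
Here $A=\epsilon_1\partial_x^2+\alpha_1(x)$ has Dirichlet conditions on $I$, and $H=-\epsilon_2\partial_x^2-\bar\epsilon_2\partial_y^2-\alpha_2(x,y)$ has Neumann conditions on $\Omega$. The diffusivities are positive, all coefficients are real and bounded, and $g=g(x)$ is not zero almost everywhere. The largest eigenvalue of $A$ is denoted by $\nu$.

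Write $\bar\psi=d^{-1}\int_0^d\psi\,dy$ and $\Pi\psi=\psi-\bar\psi$. Throughout,
$$\alpha_2=a(x)+\beta q(x,y),\qquad 0\le\beta\le1,\qquad \bar q=0,\qquad q\ne0,\qquad a+q\le-\mu<0 .$$
Averaging gives $a\le-\mu$, so $\alpha_2\le-\mu$ for all $\beta$. Every bounded, uniformly negative $\alpha_2(x,y)$ belongs to such a family. The operator $H_0=H+\beta q$ commutes with $\Pi$.

Positive constants $c,C$ may depend on $\ell,d$, the diffusivities, $\alpha_1,g,a,q$ and $\mu$. They never depend on $\beta$, $D$, the coupling or its bound. Set $h=\sqrt D$.

A measurable coupling $\lambda=(\lambda_1,\lambda_2)$ is *$\Lambda$-admissible* if $|\lambda_1|\le\Lambda$ and $|\lambda_2|\le1$. Any two bounds with product $\Lambda$ reduce to this case by rescaling $v$. The initial data are $u_0\in L^2(I)$, $v_0\in L^2(\Omega)$ and an input history $U_0\in L^2(-D,0;L^2(I))$. Each locally square-integrable input yields a unique energy solution [1, proof of Theorem 6].

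A *causal controller* assigns an input $U\in L^2_{\rm loc}([0,\infty);L^2(I))$ to the initial data and the coupling, in such a way that $U|_{(0,t)}$ depends only on the data and on $\lambda|_{(0,t)}$. This includes every well-posed deterministic feedback, whether nonlinear or adaptive, even one that measures $v$ and the past coupling.

The controller *tolerates* $\Lambda$ if $(u,v)(t)\to0$ in $L^2(I)\times L^2(\Omega)$ for all data and all $\Lambda$-admissible couplings. Define
$$\Lambda^*(D,\beta)=\sup\{\Lambda\ge0:\text{ some causal controller tolerates }\Lambda\}.$$
Since a controller can postpone its own commands, $\Lambda^*$ is nonincreasing in $D$.

### 2.2 Structural Properties

Let $G^i_r$ be the heat kernel of $\epsilon_i\partial_x^2$ on $\mathbb R$. The spectral theorem and the inequality $\|\phi_x\|_\infty^2\le C\|\phi\|_{H^1}\|\phi\|_{H^2}$ give
$$\|\partial_xe^{Ar}\|_{2\to2}\le C(1+r^{-1/2})e^{\nu r},\qquad \|\partial_xe^{Ar}\|_{2\to\infty}\le C(1+r^{-3/4})e^{\nu r}. \tag{3}$$

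**Lemma 1 (Semigroup estimates).** *Let $\phi=\phi(x)$, $\psi=\psi(x,y)$, $r>0$, $\gamma\ge0$ and $p\in\{2,\infty\}$. Then*
$$|\partial_xe^{Ar}\phi(x)|\le Cr^{-1/2}e^{C(1+\gamma^2)r}\sup_\xi e^{-\gamma|x-\xi|}|\phi(\xi)|, \tag{4}$$
$$\|e^{-Hr}\psi\|_p+\|\partial_xe^{-Hr}\psi\|_p\le Cr^{-1/2}e^{-3\mu r/4}\|\psi\|_p, \tag{5}$$
$$\|e^{-Hr}\phi\|_\infty+\|\partial_xe^{-Hr}\phi\|_\infty\le Cr^{-3/4}e^{-\mu r/2}\|\phi\|_2, \tag{6}$$
$$\|\Pi\partial_xe^{-Hr}\phi\|_\infty\le C\beta e^{-\mu r/2}\|\phi\|_1. \tag{7}$$
*If $x\in[\ell/4,3\ell/4]$ and $\phi$ is supported in $\{\xi:h\le|x-\xi|\le3h\}$, then*
$$|\partial_xe^{-Hr}\phi(x,y)|\le C\kappa(r)\|\phi\|_1,\qquad \kappa(r)=\min\{h^{-2},hr^{-3/2}\}+e^{-\mu r/2}. \tag{8}$$

*Proof.* Extend $\phi$ oddly and periodically. A bound $|\phi(\xi)|\le Ne^{\gamma|x-\xi|}$ is preserved by this extension. Convolution with $G^1_r$ or $|\partial_xG^1_r|$ multiplies this weight by at most $Ce^{C\gamma^2r}$ or $Cr^{-1/2}e^{C\gamma^2r}$, respectively. Since $|e^{Ar}\phi|\le e^{Cr}G_r^1*|\phi|$, Duhamel's formula gives (4).

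Let $S_r$ be the Neumann semigroup on $\Omega$ without reaction. Then $|e^{-Hr}\psi|\le e^{-\mu r}S_r|\psi|$, and reflection gives $\|\partial_xS_r\|_{p\to p}\le Cr^{-1/2}$. Duhamel's formula proves (5) for $r\le1$, and the semigroup property extends it to $r>1$. For functions of $x$ alone, the same domination gives
$$\|e^{-Hr}\phi\|_\infty\le Cr^{-1/(2j)}e^{-3\mu r/4}\|\phi\|_j,\qquad j=1,2. \tag{9}$$
Composing (9) with (5) proves (6). Next,
$$\Pi e^{-Hr}\phi=\beta\int_0^re^{-H_0(r-s)}\Pi\big(qe^{-Hs}\phi\big)\,ds .$$
Estimates (5) and (9), together with $\int_0^r(r-s)^{-1/2}s^{-1/2}ds=\pi$, prove (7).

For $r\ge1$, (8) follows from (5) and (9). For $r\le1$, compare $e^{-Hr}$ with $S_r$. The Duhamel term is bounded by the integral just used. The reflected images of $\phi$ lie at distance at least $\ell/4$ from $x$ and contribute at most $C\|\phi\|_1$. Finally, $|\partial_xG_r^2(x-\xi)|\le C\min\{h^{-2},hr^{-3/2}\}$ on the support of $\phi$. $\square$

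The coupling can act on the shoreline only where $\int_0^d|v_x|\,dy>0$. The next two results provide stationary profiles with this property on a prescribed set.

**Lemma 2 (Slope away from a source).** *Let $0\le F\in L^\infty(I)$, $\int_IF=1$ and $V=H^{-1}F$. Then $|\bar V_x|\le C$ on $I$, and $|\bar V_x(x)|\ge c\operatorname{dist}(x,\partial I)$ outside the convex hull of $\operatorname{supp}F$.*

*Proof.* One has $V\ge\int_0^\infty e^{-\|\alpha_2\|_\infty r}S_rF\,dr\ge c$. Averaging the equation gives $\epsilon_2\bar V_{xx}=\overline{|\alpha_2|V}-F$, with $\bar V_x=0$ at both ends. Both terms on the right therefore have integral one. Integration from the appropriate end proves the two bounds. $\square$

Cross-shore variation allows the slope to be nonzero on the support of the source as well.

**Proposition 3 (Sources that avoid flat transects).** *For each $\beta_0\in[0,1]$ there exist $b>0$, disjoint compact intervals $E_1,E_2\subset I$, and $F\in L^\infty(I)$ supported in the interior of $E_1\cup E_2$, with the following property. For all $\beta$ near $\beta_0$, the profile $V=H^{-1}F$ satisfies*
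$$\int_0^d|\Pi V_x|\,dy\ge4b\beta\ \text{ on }E_1,\qquad d\,|\bar V_x|\ge2b\ \text{ on }E_2 .$$

*Proof.* Let $\delta_\xi$ be the line source on $\{x=\xi\}$, which depends continuously on $\xi$ in $H^1(\Omega)'$. Set
$$W_\beta(x,\xi)=\big[\partial_xH_0^{-1}\Pi(qH^{-1}\delta_\xi)\big](x,\cdot)\in L^2(0,d).$$
Since $H_0^{-1}$ maps $L^2(\Omega)$ into $H^2(\Omega)$, this kernel is continuous in $(\beta,x,\xi)$. The resolvent identity gives
$$\Pi\partial_xH^{-1}F=\beta\int_IW_\beta(x,\xi)F(\xi)\,d\xi. \tag{10}$$

The kernel $W_\beta$ is not identically zero for any $\beta$. To see this, take $\theta\in C_c^\infty(I)$ and solve $\Pi Hw=\theta q$, $\Pi w=w$, by the Lax–Milgram theorem. Then
$$H_0w=\Pi\big(q(\theta+\beta w)\big),\qquad \|w\|_{H^2}\le C\|\theta\|_2 .$$
The function $F=H(\theta+\beta w)$ satisfies $\Pi F=0$, so $w_x=\int_I W_\beta(x,\xi)F(\xi)\,d\xi$. If $W_\beta\equiv0$, then $w=w(y)$ and $\theta q=-\bar\epsilon_2w''-\Pi(\alpha_2w)$. Hence
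$$|\theta(x)|\,\|q(x,\cdot)\|_{L^2(0,d)}\le C\|\theta\|_2\quad\text{for a.e. }x .$$
Since $q\ne0$, some set $\{x:\|q(x,\cdot)\|_{L^2(0,d)}>c\}$ has a density point. Taking $\theta=1$ near that point, with $\|\theta\|_2$ small, gives a contradiction.

By continuity there are distinct $x_1,x_2\in I$ with $W_{\beta_0}(x_1,x_2)\ne0$. Let $F_i$ be the indicator of $[x_i-\varrho,x_i+\varrho]$ divided by $2\varrho$. Put $E_i=[x_i-2\varrho,x_i+2\varrho]$ and $F=F_1+\varepsilon F_2$. Lemma 2 gives $|\bar V_x|\ge c-C\varepsilon$ on $E_2$, uniformly in $\beta$ and in small $\varrho$. Fix $\varepsilon>0$ such that this bound is positive and
$$W_{\beta_0}(x_1,x_1)+\varepsilon W_{\beta_0}(x_1,x_2)\ne0 .$$
For small $\varrho$ and $|\beta-\beta_0|$, the bound on $E_1$ follows from (10). $\square$

The last result concerns the cross-shore mean. Extend $\tilde a=a+\mu/2$ evenly and $2\ell$-periodically, and define
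$$[\phi](x,t)=\sup_{x'\in\mathbb R,\ 0\le t'\le t}e^{-|x-x'|/h-(t-t')/h^2}|\phi(x',t')| .$$
The proof uses an elementary form of Hamilton's gradient estimate for bounded positive solutions of the heat equation [13].

**Lemma 4 (Nonlocal maximum principle).** *There exist $c_0,h_0>0$ such that the following holds for $h\le h_0$ and all $t_1,N>0$. Let $\eta$ and $\eta_x$ be continuous on $\mathbb R\times[-1,t_1]$ and $2\ell$-periodic in $x$, with*
$$\eta_t=\epsilon_2\eta_{xx}+\tilde a\eta+\varphi .$$
*Assume that $|\eta|,|\eta_x|,|\varphi|\le N$ for $t\le0$, and that*
$$|\varphi|\le\frac{c_0}{h\log(1/h)}[\eta_x]+N\quad\text{for }t\ge0 .$$
*Then $|\eta|\le CN$ and $|\eta_x|\le CN/h$, with $C$ independent of $t_1$.*

*Proof.* Set
$$M=N\max\{2,4/\mu\},\qquad \varkappa=\max\{4,16/\epsilon_2\},\qquad T=\varkappa h^2\log(1/h),\qquad z_0=\mu MT/8 .$$
Let $z$ denote either of $M\pm\eta$. Take $c_0=1/(\varkappa B)$, where $B\ge2$ is fixed below. The inequality
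$$[\eta_x]\le Bz/h\quad\text{for both choices of }z \tag{11}$$
holds at $t=0$. Suppose that it holds on $[0,t_2]$. It will be improved there to $[\eta_x]\le C_1z/h$, with $C_1$ and $h_0$ independent of $B$.

*Step 1: positivity.* By (11), $0\le z\le2M$ and $|\varphi|\le z/T+N$ on $[-1,t_2]$. For small $h$, one can therefore write
$$z_t=\epsilon_2z_{xx}+\rho z+\sigma,\qquad|\rho|\le2/T,\qquad \mu M/4\le\sigma\le CM .$$
The constant $z_0$ is a subsolution and lies below $z$ at $t=-1$. Hence $z\ge z_0$.

*Step 2: slow variation.* Fix $t\in[0,t_2]$. Let $\tilde z$ solve $\tilde z_t=\epsilon_2\tilde z_{xx}$ and agree with $z$ at time $t-T$. Then $z_0\le\tilde z\le2M$, and comparison gives
$$e^{-2}\tilde z\le z\le e^2(\tilde z+CMT)\le C\tilde z\quad\text{on }[t-T,t].$$
One has $|\partial_xG_T^2(\xi)|\le G^2_T(\xi)/(2h)$ for $|\xi|\le\epsilon_2T/h$. Consequently, at time $t$ and for small $h$,
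$$|\tilde z_x|\le\frac{\tilde z}{2h}+4MG_T^2(\epsilon_2T/h)\le\frac{\tilde z}{2h}+CMh^3\le\frac{\tilde z}{h}.$$
Moreover, $G^2_r\le\sqrt2\,G^2_T$ for $T/2\le r\le T$. These bounds give $z(x',t')\le Ce^{|x-x'|/h}z(x,t)$ for $t-T/2\le t'\le t$. For earlier $t'$, one has $e^{-(t-t')/h^2}z(x',t')\le2Mh^2\le Cz_0$. Thus
$$z(x',t')\le Ce^{|x-x'|/h+(t-t')/h^2}z(x,t),\qquad -1\le t'\le t. \tag{12}$$

*Step 3: gradient bound.* Step 1 gives $|z_t-\epsilon_2z_{xx}|\le Cz/h^2$. For $t'\ge0$, the interior gradient estimate for the heat equation then yields
$$|z_x(x',t')|\le Ch^{-1}\sup\{z(\xi,s):|\xi-x'|\le h,\ t'-h^2\le s\le t'\}.$$
Together with (12), this proves $[\eta_x]\le C_1z/h$.

Choose $B=2\max\{C_1,1\}$. Since $z\ge z_0>0$, continuity and periodicity extend (11) to $[0,t_1]$. Both conclusions follow from (11). $\square$

## 3. Two-Sided Bounds on the Coupling Margin

Lower bounds are obtained first, from predictor feedback. Upper bounds are then proved for an arbitrary causal controller.

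### 3.1 Predictor-Based Feedback

Let $K$ be a bounded operator on $L^2(I)$ such that $A_K=A+gK$ is exponentially stable. Following [1], take
$$U=KY,\qquad Y(t)=e^{AD}u(t)+\int_{t-D}^te^{A(t-s)}gU(s)\,ds. \tag{13}$$
By [1, Theorem 6], whose proof uses only the boundedness of the gain, the closed loop has a unique energy solution. On finite intervals, its energy norm and the $L^2$ norm of $U$ are bounded by the data, uniformly over admissible couplings. Variation of constants gives, as in [1, Section 3],
$$\dot Y=A_KY+e^{AD}\mathfrak d,\qquad u(t)=e^{A_K(t-D)}Y(0)+\int_0^tR(t-s)\mathfrak d(s)\,ds\quad(t\ge D). \tag{14}$$
Here $R(r)=e^{Ar}$ for $r\le D$, and $R(r)=e^{A_K(r-D)}e^{AD}$ for $r>D$.

When $D\le1$ and $1/g\in L^\infty(I)$, the gain used is
$$K=-\frac{k_0}{Dg},\qquad\text{so that}\qquad R(r)=e^{-k_0(r/D-1)_+}e^{Ar}. \tag{15}$$
The constant $k_0\ge1+|\nu|+\mu$ is large and independent of $D$ and $\beta$.

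Exponential stability will mean that $\|u(t)\|_2+\|v(t)\|_2+\|U\|_{L^2(t-D,t;L^2)}$ is bounded by a multiple of $e^{-\theta t}$ times its initial value, for some $\theta>0$, uniformly over admissible couplings. The first result is the small-gain argument of [1], with its dependence on $D$ made explicit.

**Proposition 5 (Small-gain range).** *The feedback (13) is exponentially stabilizing in each of the following cases:*

1. *$D\le1$, $1/g\in L^\infty(I)$, $K$ is given by (15), and $\Lambda\sqrt D\le c$;*
2. *$D\ge1$, $\nu>0$, $K$ is a suitable fixed gain of finite rank, and $\Lambda e^{\nu D}\le c$.*

*Proof.* Set $\Gamma=\int_0^\infty\|\partial_xR(r)\|_{2\to2}\,dr$. In the first case, (3) gives
$$\Gamma\le C\int_0^\infty(1+r^{-1/2})e^{-r/D}dr\le C\sqrt D .$$
In the second, [1, Proposition 3 and Theorem 4] provide, for every nonzero $g$, a finite-rank $K$ such that $A_K$ generates an exponentially stable analytic semigroup. Duhamel's formula and the semigroup property give $\|\partial_xe^{A_Kr}\|_{2\to2}\le Cr^{-1/2}e^{-cr}$. Hence $\Gamma\le Ce^{\nu D}$.

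Let $\|\cdot\|_\theta$ be the space-time $L^2$ norm on $(0,t_1)$ with weight $e^{\theta t}$. Choose $\theta>0$ so small that inserting $e^{\theta r}$ in the integral at most doubles $\Gamma$, and smaller than $\mu/2$ and the decay rate of $A_K$. For data of norm one, (14), (5) and Young's inequality give
$$\|u_x\|_\theta\le C_*+C\Lambda\Gamma\|v_x\|_\theta,\qquad\|v_x\|_\theta\le C_*+C\|u_x\|_\theta ,$$
with $C_*$ independent of $t_1$. If $\Lambda\Gamma$ is small, both norms are bounded independently of $t_1$, and so are $\|\mathfrak d\|_\theta$ and $\|f\|_\theta$. The Cauchy–Schwarz inequality in the formulas for $Y$, $u$ and $v$ gives exponential decay. $\square$

The maximum principle enlarges the first range when $\beta$ is small.

**Proposition 6 (Stability beyond the small-gain range).** *Let $D\le1$ and $1/g\in L^\infty(I)$. The feedback (13), (15) is exponentially stabilizing whenever*
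$$\Lambda\big(\beta\sqrt D+D\log(2/D)\big)\le c .$$

*Proof.* If $\beta$ or $h$ is bounded below by a fixed constant, Proposition 5 applies after reducing $c$. Both may therefore be assumed small. Normalize the data to norm one, and move the initial time to $t=-3$. Constants $C_*$ may depend on $D$ and $\Lambda$, but not on the coupling or on the time $t_1$ below.

The energy estimate makes both sources in (1) locally square integrable. Parabolic regularity bounds $u$ and $v$ in $H^1$ on compact subintervals of $[-2,\infty)$, and hence bounds $\mathfrak d$ and $f$ in $L^2(I)$ there. By (3), (6) and (14), the functions $u_x$, $v$ and $v_x$ are bounded on compact subintervals of $[-1,\infty)$. On $[-1,0]$ the bound is $C_*$.

Write $v=\bar v+w$, so that
$$\bar v_t=\epsilon_2\bar v_{xx}+a\bar v+\beta\overline{qv}+f,\qquad \dot w=-H_0w+\beta\Pi(qv).$$
Fix $t_1>0$ and set $\Sigma=\sup_{0\le t\le t_1}e^{\mu t/2}\|v(t)\|_\infty$. Estimate (5) for $H_0$ gives
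$$e^{\mu t/2}\big(\|w\|_\infty+\|w_x\|_\infty\big)\le C_*+C\beta\Sigma,\qquad0\le t\le t_1. \tag{16}$$

Let $\eta$ be the even periodic extension of $e^{\mu t/2}\bar v$. It solves a one-dimensional heat equation with bounded source, so $\eta$ and $\eta_x$ are continuous. In (14), the initial term and the times $s<0$ contribute at most $C_*e^{-\mu t/2}$ to $u_x$, by (3). For $s\ge0$, use $|\mathfrak d|\le\Lambda d(|\bar v_x|+\|w_x\|_\infty)$ and (4) with $\gamma=1/h$. This yields
$$e^{\mu t/2}|u_x|\le C_*+C\Lambda\big([\eta_x]+C_*+\beta\Sigma\big)\int_0^\infty r^{-1/2}e^{-(k_0-C')r/D}\,dr ,$$
where $C'$ does not depend on $k_0$. For $k_0\ge C'+1$, the integral is at most $Ch$.

Hence $\eta$ solves the equation of Lemma 4 with
$$|\varphi|\le C\Lambda h[\eta_x]+N,\qquad N=C_*+C\beta(1+\Lambda h)\Sigma .$$
The lemma applies because $\Lambda h^2\log(1/h)$ is small. Combined with (16), it gives
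$$\Sigma\le C_*+C\beta(1+\Lambda h)\Sigma .$$
Since $\beta$ and $\beta\Lambda h$ are small, $\Sigma\le C_*$ independently of $t_1$. The gradient bounds in Lemma 4 and (16) now give $\|\mathfrak d(t)\|_\infty\le C_*e^{-\mu t/2}$. By (14), $Y$, $U$ and $u$ decay exponentially as well. $\square$

### 3.2 Limits of Causal Feedback

Fix a causal controller. All three upper bounds use the following construction, which keeps $v$ close to a stationary profile.

Choose $F\in L^\infty(I)$, a compact set $E\subset I$ of positive measure, a number $b'>0$, and a step $P\le D$. Put $t_n=nP$, $v_0=V=H^{-1}F$ and $U_0=0$. Take $u_0=0$ unless stated otherwise.

Suppose that an admissible coupling has been defined on $(0,t_n)$. By causality, the applied input $U(t-D)$ is then fixed for $t<t_n+D$. On $(t_n,t_{n+1})$, prescribe a function $\mathfrak d$ with
$$|\mathfrak d|\le\Lambda b'\,\mathbf 1_E ,$$
and solve the first equation of (1). Define the exceptional set and the bathymetric source by
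$$\mathcal B=\{(x,t):|u_x|<|F|\},\qquad f=F(1-\mathbf 1_{\mathcal B}).$$
The second equation of (1) gives
$$v(t)=V-\int_0^te^{-H(t-s)}(F\mathbf 1_{\mathcal B})(s)\,ds. \tag{17}$$

**Lemma 7 (Realization by an admissible coupling).** *If each step yields $\int_0^d|v_x|\,dy\ge b'$ on $E\times(t_n,t_{n+1})$, then the construction defines a $\Lambda$-admissible coupling on $(0,\infty)$ for which $\inf_t\|v(t)\|_2>0$.*

*Proof.* On the current step, set
$$\lambda_1=-\frac{\mathfrak d\,\operatorname{sgn}v_x}{\int_0^d|v_x|\,dy}\quad\text{for }x\in E,\qquad\lambda_2=-\frac f{u_x}\quad\text{where }f\ne0,$$
and set each coefficient to zero elsewhere. These coefficients are admissible and satisfy (2). By uniqueness, $(u,v)$ is the controlled solution, and the construction continues.

Since $f$ is bounded, so is $\|H^{3/4}v(t)\|_2$. The hypothesis bounds $\|H^{1/2}v(t)\|_2$ from below. The conclusion follows from $\|H^{1/2}v\|_2\le\|v\|_2^{1/3}\|H^{3/4}v\|_2^{2/3}$. $\square$

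The set $\mathcal B$ is kept small by a pigeonhole argument. For measurable functions $\psi,\zeta$ on a set $Q$ of finite measure, the sets $\{|\psi+j\zeta|<|\zeta|/2\}$, $j=1,\dots,m$, are pairwise disjoint. Hence, for some $j$,
$$|\psi+j\zeta|\ge|\zeta|/2\quad\text{outside a subset of }Q\text{ of measure at most }|Q|/m. \tag{18}$$
Below, $\psi$ is the part of $u_x$ already fixed by the past and by the controller, and $j$ selects the amplitude of $\mathfrak d$.

**Proposition 8 (Obstruction from cross-shore variation).** *If $D\le1$ and $\beta>0$, then $\Lambda^*\le C/(\beta\sqrt D)$.*

*Proof.* By compactness of $[0,1]$, it suffices to treat $\beta$ in one of the neighborhoods of Proposition 3. Use its $F$ and $b$, with $E=E_1\cup E_2$, $b'=b\beta$ and $P=D$.

Choose a smooth $\chi$ supported in $E$ and equal to one near $\operatorname{supp}F$. On the $n$th step, set
$$\omega=(t-t_n)\chi(x)\sin(x/h).$$
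Since $t-t_n\le h^2\le1$, one has $|\omega_t-A\omega|\le C_0$. Take
$$\mathfrak d=\frac{j\Lambda b\beta}{mC_0}(\omega_t-A\omega),\qquad j\in\{1,\dots,m\}.$$
Then $u_x=\psi+j\zeta$, where $\psi$ does not depend on $j$. On $Q=\operatorname{supp}F\times(t_n,t_{n+1})$,
$$\zeta=\frac{\Lambda b\beta}{mC_0}\,\frac{t-t_n}{h}\cos(x/h).$$
Select $j$ by (18). Outside a subset of $Q$ of measure at most $CD/m$, one has $t-t_n\ge D/m$, $|\cos(x/h)|\ge1/m$, and
$$|u_x|\ge\frac{\Lambda b\beta h}{2C_0m^3}.$$

Assume that this lower bound is at least $\|F\|_\infty$. Then $\mathcal B$ has measure at most $C/m$ in every time interval of length one. On each such interval, $F\mathbf 1_{\mathcal B}$ has norm at most $Cm^{-1/5}$ in $L^5_tL^2_x$ and at most $C/m$ in $L^1_tL^1_x$. Since $r^{-3/4}\in L^{5/4}(0,1)$, estimates (6) and (7) applied to (17) give
$$\|v_x-V_x\|_\infty\le Cm^{-1/5},\qquad\|\Pi(v_x-V_x)\|_\infty\le C\beta/m. \tag{19}$$

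Fix $m$ so large that $d|\bar v_x|\ge b$ on $E_2$ and $\int_0^d|\Pi v_x|\,dy\ge2b\beta$ on $E_1$. On both sets, $\int_0^d|v_x|\,dy\ge b\beta$. Lemma 7 therefore applies whenever $\Lambda\beta h\ge2C_0m^3\|F\|_\infty/b$. $\square$

For every $\beta$, including $\beta=0$, the shoreline can carry a disturbance over a distance $h$. This produces a second obstruction at larger couplings.

**Proposition 9 (Obstruction at the diffusion length).** *If $D\le1$, then $\Lambda^*\le C/D$.*

*Proof.* By monotonicity in $D$, it suffices to treat small $h$. With $x_0=\ell/2$, take
$$F=h^{-1}\mathbf 1_{[x_0,x_0+h]},\qquad E=[x_0-2h,x_0-h],\qquad P=D .$$
Lemma 2 gives $d|\bar V_x|\ge2b'$ on $E$, with $b'$ independent of $h$ and $\beta$. Take $\mathfrak d=(j/m)\Lambda b'\mathbf 1_E$. Then $u_x=\psi+j\zeta$ with $\zeta=\Lambda b'\omega_x(\cdot,t-t_n)/m$, where $\omega(\cdot,r)=\int_0^re^{As}\mathbf 1_E\,ds$.

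As $h\to0$, uniformly in $(\xi,\tau)\in[0,1]^2$,
$$h^{-1}\omega_x(x_0+h\xi,h^2\tau)\longrightarrow\int_0^\tau\big(G^1_s(\xi+2)-G^1_s(\xi+1)\big)\,ds .$$
Indeed, the reflected images are exponentially small, and the term $\alpha_1\omega=O(h^2)$ contributes $O(h^3)$ to $\omega_x$. The limit is continuous and strictly negative for $\tau>0$. For each $m$ and all sufficiently small $h$, it follows that $|\omega_x|\ge c_mh$ on $\operatorname{supp}F\times[D/m,D]$.

Select $j$ by (18) on $Q=\operatorname{supp}F\times(t_n,t_{n+1})$. If $\Lambda b'c_mh/(2m)\ge1/h$, the integral of $F\mathbf 1_{\mathcal B}$ over each step is at most $2D/m$. The kernel $\kappa$ in (8) is nonincreasing, so (17) gives, on $E$,
$$|v_x-V_x|\le\frac{CD}m\sum_{i\ge0}\kappa(iD)\le\frac Cm\Big(D\kappa(0)+\int_0^\infty\kappa\Big)\le\frac Cm .$$
Fix $m$ so that the last bound is at most $b'/d$. Lemma 7 applies whenever $\Lambda D\ge2m/(b'c_m)$. $\square$

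For long delays, each disturbance grows before the controller can respond. The amplitudes must then be chosen so that later disturbances do not cancel earlier ones.

**Proposition 10 (Obstruction for long delays).** *If $\nu>0$ and $D\ge1$, then $\Lambda^*\le Ce^{-\nu D}$.*

*Proof.* Let $\phi_1>0$ be the principal eigenfunction of $A$. Let $F$ be the normalized indicator of a compact interval in $I$ on which $\phi_1'>0$, and let $E\subset I$ be a disjoint compact interval. Lemma 2 gives $b'>0$ with $d|\bar V_x|\ge2b'$ on $E$.

Let $\omega$ solve $\dot\omega=A\omega+\mathbf 1_E\mathbf 1_{(0,1)}(t)$, with $\omega=0$ for $t\le0$. By the spectral gap, $e^{-\nu t}\omega$ converges in $C^1(\bar I)$ to a positive multiple of $\phi_1$. Together with (3), this gives $C_1,c_1,t_*>0$ such that
$$|\omega_x|\le C_1e^{\nu t}\ \text{ everywhere},\qquad\omega_x\ge c_1e^{\nu t}\ \text{ on }\operatorname{supp}F\times[t_*,\infty).$$
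Set $P=\max\{1,\nu^{-1}\log(1+4mC_1/c_1)\}$ and assume $D\ge P+t_*$. On the $n$th step, take $\mathfrak d=(j_n/m)\Lambda b'\mathbf 1_E\mathbf 1_{(t_n,t_n+1)}$.

The choice of $j_n$ is made for the later window
$$Q_n=\operatorname{supp}F\times[t_n+D-P,\ t_n+D).$$
There $u_x=\psi_n+j_n\zeta_n+e_n$. The term $\psi_n$ is fixed at time $t_n$, $\zeta_n=\Lambda b'\omega_x(\cdot,t-t_n)/m$, and $e_n$ comes from the later steps. Whatever the later choices are,
$$|e_n|\le\Lambda b'C_1\frac{e^{\nu(t-t_n)}}{e^{\nu P}-1}\le\frac{\zeta_n}4 .$$
Select $j_n$ by (18). Outside a subset of $Q_n$ of measure at most $\ell P/m$,
$$|u_x|\ge\frac{\zeta_n}{4}\ge\frac{\Lambda b'c_1e^{\nu(D-P)}}{4m}.$$
Assume that this is at least $\|F\|_\infty$.

The windows cover $t\ge D-P$. Before that time the applied input is zero, and the prescribed sources contribute at most $C\Lambda e^{\nu t}$ to $|u_x|$. Taking $u_0$ to be a large multiple of $\phi_1$ therefore makes $\mathcal B$ empty there.

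Thus $\mathcal B$ has measure at most $2\ell P/m$ in each time interval of length one. As in (19), $\|v_x-V_x\|_\infty\le C(P/m)^{1/5}$. Up to time $t_{n+1}$, this bound uses only the windows $Q_0,\dots,Q_n$, so it is available at the $n$th step.

Since $P=O(\log m)$, a fixed large $m$ makes the bound at most $b'/d$. Lemma 7 proves the claim for $D\ge P+t_*$. The remaining bounded range of $D$ follows from monotonicity and Proposition 9. $\square$

These estimates combine into the main result.

**Theorem 11 (Coupling margin).** *Under the assumptions of Section 2.1, the following bounds hold with constants independent of $D$ and $\beta\in[0,1]$.*

1. *If $0<D\le1$ and $1/g\in L^\infty(I)$, then*
$$\frac{c}{\beta\sqrt D+D\log(2/D)}\le\Lambda^*(D,\beta)\le\frac{C}{\beta\sqrt D+D}.$$
*The upper bound holds without the assumption on $1/g$.*

2. *If $D\ge1$ and $\nu>0$, then $ce^{-\nu D}\le\Lambda^*(D,\beta)\le Ce^{-\nu D}$.*

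*Both lower bounds are attained, with exponential stability, by a feedback of the form (13).*

*Proof.* Proposition 6 gives the first lower bound. Propositions 8 and 9 give $\Lambda^*\max\{\beta\sqrt D,D\}\le C$, which implies the first upper bound. The second statement follows from Propositions 5 and 10. $\square$

## 4. Illustration

The example in [1] uses $\ell=200$, $\epsilon_1=3\times10^{-3}$, an actuator profile $g\ge0.02$, and
$$\alpha_2=-8\times10^{-4}\Big(1+0.1\cos\frac{2\pi x}\ell\Big)\Big(1+\frac1{20}\sin\frac{\pi y}d\Big).$$
This is the case $\beta=1$ of the family with $a$ equal to the cross-shore mean of $\alpha_2$ and
$$q=-4\times10^{-5}\Big(1+0.1\cos\frac{2\pi x}\ell\Big)\Big(\sin\frac{\pi y}d-\frac2\pi\Big).$$
Take $\alpha_1$ equal to the reference value $1.5\times10^{-5}$ of [1]. Then $\nu\approx1.43\times10^{-5}>0$, and both parts of Theorem 11 apply.

Let $D^*(\Lambda)$ be the supremum of the delays for which some causal controller tolerates $\Lambda$. For large $\Lambda$, Theorem 11 gives
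$$\frac c{\Lambda^2}\le D^*(\Lambda)\le\frac C{\Lambda^2}.$$
If the five percent cross-shore modulation is replaced by its mean, it gives instead
$$\frac c{\Lambda\log\Lambda}\le D^*(\Lambda)\le\frac C\Lambda .$$
The second estimate still allows $\lambda_1$ and $v_0$ to depend on $y$, so the change of exponent is due to $\alpha_2$ alone.

These are worst-case statements over measurable couplings, with constants that have not been evaluated. They do not decide the stability of the particular smooth coupling simulated in [1].

## 5. Conclusion

For a uniformly damped bathymetry and an actuator covering the whole shoreline, cross-shore variation of the damping changes what feedback can achieve at short delays. Without it, a maximum principle lets predictor feedback tolerate unknown couplings of order $1/D$, up to a logarithm. With it, no causal controller improves on the small-gain order $D^{-1/2}$. The transition occurs at $\beta\approx\sqrt D$, again up to a logarithm. For an unstable shoreline and long delays, the margin has order $e^{-\nu D}$ in both cases.

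It remains open whether a logarithmic correction is necessary when $\beta=0$. The short-delay margins for localized actuators and for couplings of prescribed smoothness are also not determined here.
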